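\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\tmix}{t_{mix}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Parallel speedup with unknown metastable sets]{Linear parallel speedup for equilibrium averages of Markov chains with unknown metastable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A parallel algorithm is given for equilibrium averages of a uniformly ergodic Markov chain whose metastable sets are unknown. It is assumed that, on a given time scale $\tau$, the law of the chain is within a small multiple of $k^{-2}$ of a mixture of $k$ unknown local equilibria, and that these are separated by some member of a given family of partitions of VC dimension $d$. With $N$ processors, the algorithm then matches, up to a constant, the worst case error of a serial run of length $T$. Its expected wall clock time is $8T/N$ plus $\tau$ times a polynomial in $k$, $d$ and $\log T$, counting only steps of the chain. Reversibility, densities and quasistationary sampling are not needed. When a partition is known, it suffices that the chain observed only inside each cell mixes quickly. In that case, for a fixed number of cells, the time is minimax optimal up to logarithmic factors.
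\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the time needed by $N$ processors to compute an equilibrium average of a Markov chain which can be simulated, but about which little else is known. In the worst case, one processor needs of order $\tmix/\epsilon^2$ steps to reach accuracy $\epsilon$, where $\tmix$ is the mixing time. Independent runs do not remove the difficulty, since each of them must reach equilibrium. For metastable chains even this is out of reach.

The parallel replica method (ParRep) of Voter~\cite{voter} shares the wait for an exit from a metastable set among many processors. Its analysis rests on quasistationary distributions (QSDs)~\cite{lebris,simpson,als}. Aristoff~\cite{aristoff} adapted it to equilibrium averages, and proved consistency in an idealized setting where the QSD is reached and sampled exactly. Later work bounded the error of one cycle~\cite{wang} and treated asynchronous computing~\cite{fragments}. Parallel trajectory splicing~\cite{parsplice} stores short segments, generated in many sets at once, and joins them afterwards.

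All of these methods need a rule that says which metastable set a point belongs to. It is stressed in~\cite{aristoff} that this rule may be applied on the fly, for example by gradient descent. For entropic barriers or driven systems there may be no such rule at hand. The definition of the sets, together with the choice of decorrelation times, is regarded as a main obstacle to wider use of ParRep~\cite{blassel}. There are methods for optimizing the shape of the sets~\cite{shape}, for detecting decorrelation~\cite{binder,blassel}, and for learning slow variables or basins from short trajectories~\cite{bittracher,jones}. Partitions have also been learned for parallel Metropolis sampling, where the target density is known~\cite{basse}. To the author's knowledge, none of this work bounds both the error and the running time of a parallel simulation that has to find its own sets.

Such a bound is proved here. Suppose that the chain is uniformly ergodic, and that on a time scale $\tau$ its law is close to a mixture of $k$ local equilibria. Suppose these are separated by \emph{some} partition in a family $\Pi$ of VC dimension $d$, such as Voronoi partitions or partitions computed by a small neural network. The precise condition is Assumption~\ref{A}. Given only $k$, $d$, $\tau$, $\Pi$, a run length $T$ and one starting point, Algorithm~\ref{alg2} estimates the average of a $[0,1]$-valued function with
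\begin{equation*}
\text{error}\le 60\sqrt{\frac{\tmix+\tau}{T}},\qquad
\text{wall clock time}\le \frac{8T}{N}+C\tau k^8(d+\log T)\log^2T .
\end{equation*}
The error is in root mean square and the time is in expectation (Theorem~\ref{main}). As in~\cite{aristoff}, the wall clock counts only steps of the chain; the search through $\Pi$ is not charged. For $T$ of order $\tmix/\epsilon^2$, the mixing time enters the part of the cost that is not divided by $N$ only through its logarithm. The accuracy asked of the partition and of the local equilibria depends on $k$ alone.

The proof goes through a result for known partitions (Theorem~\ref{known}), in which the cells need not be metastable. It is enough that the chain, observed only while it is in a given cell, mixes quickly. The decorrelation and dephasing steps of ParRep are replaced by one rule: at rare random times the trajectory is cut, and after the $j$th cut in a cell it resumes from the location of cut number $\lceil j/2\rceil$ in that cell. Each stored point then supplies two future segments, so the available parallel work doubles repeatedly. The new starting points are not in local equilibrium, and a single cut can change the expected future sum by an amount of order $\tmix$. The main step of the analysis shows that the accumulated effect of the cuts is nevertheless no larger than the usual statistical error.

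Several ingredients come from elsewhere. Joining stored segments is the idea of~\cite{parsplice}. Restarting from past states appears in~\cite{atchade}, and from stored states of a common cell in the equi-energy sampler~\cite{kou} and in nonequilibrium umbrella sampling~\cite{warmflash}; see~\cite{earle} for local convergence of a deterministic model of the latter. Chains observed inside cells are used to bound mixing times in~\cite{pillai}. The use of the Poisson equation is classical~\cite{glynn}, and Lemma~\ref{witness} follows the bound on the eluder dimension of linear classes in~\cite{russo}.

Section~\ref{sec:notation} fixes notation and states the assumption. Section~\ref{sec:alg} presents the algorithms, their guarantees and a lower bound. Section~\ref{sec:examples} checks the assumption in three settings, and Section~\ref{sec:conclude} lists what remains open. The results of Section~\ref{sec:alg} are proved in the Appendix.

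\section{Notation and local mixing times}\label{sec:notation}

Let $(X_t)_{t\ge0}$ be a Markov chain with kernel $P$ on a standard Borel space $\Omega$. Sets and functions are measurable, and $C$, $c$ denote positive universal constants. Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ and $\osc g=\sup g-\inf g$. For a kernel $K$, let
\begin{equation*}
\rho(K)=\sup_{x,y}\|K(x,\cdot)-K(y,\cdot)\|.
\end{equation*}
Recall that $\rho$ is submultiplicative and that $\osc Kg\le\rho(K)\osc g$. As in~\cite{aristoff}, the chain is assumed throughout to be uniformly ergodic. That is,
\begin{equation*}
\tmix=\min\{t\ge1:\rho(P^t)\le 1/2\}<\infty.
\end{equation*}
Its equilibrium measure is $\mu$. The goal is to estimate $\mu(f)=\int f\,d\mu$ for a function $f:\Omega\to[0,1]$.

There are $N$ processors. In one unit of \emph{wall clock time}, each can simulate one step of the chain, from the initial point $x_0$ or from any point produced earlier. Communication and all other computations are free.

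If $\mu(S)>0$, then $S$ is visited infinitely often from every starting point. The successive positions in $S$ form the \emph{trace chain}. Its kernel $P_S$ preserves $\mu_S=\mu(\cdot\,|\,S)$. For any nonempty $S$, define the overlap
\begin{equation*}
\omega_S=1-\sup_{x,y\in S}\|P(x,\cdot)-P(y,\cdot)\|.
\end{equation*}

\begin{definition}\label{local}
The local mixing time of a set $S$ with $\mu(S)>0$ is
\begin{equation*}
t_S=\min\Big\{s\ge1:\rho\Big(\frac1s\sum_{j=1}^sP_S^j\Big)\le\frac12\Big\}.
\end{equation*}
If $\mu(S)=0$, set $t_S=\lceil 2/\omega_S\rceil$.
\end{definition}

Time spent outside $S$ does not count toward $t_S$, and the chain is not required to stay in $S$ for even two consecutive steps. Since $\rho(P_S)\le1-\omega_S$, in both cases
\begin{equation}\label{overlap}
t_S\le\lceil 2/\omega_S\rceil .
\end{equation}

When no partition is known, the user supplies positive integers $k,d,\tau$ and a countable family $\Pi$ of partitions of $\Omega$. Each partition has at most $k$ cells, and the class of all their cells has Vapnik--Chervonenkis (VC) dimension at most $d$. For finite $\Pi$ one can take $d=\lceil\log_2(2k|\Pi|)\rceil$. Define
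\begin{equation*}
Q=\frac1\tau\sum_{t=\tau}^{2\tau-1}P^t,\qquad \eta=10^{-4}k^{-2}.
\end{equation*}
One step of $Q$ costs fewer than $2\tau$ steps of $P$.

\begin{assumption}\label{A}
There exist a partition $\cS^*\in\Pi$ and probability measures $\nu_B$, $B\in\cS^*$, with $\nu_B(B)\ge1-\eta$, such that for every $x\in\Omega$ the law $Q(x,\cdot)$ is within distance $\eta$ of a convex combination of the $\nu_B$.
\end{assumption}

Neither $\cS^*$ nor the $\nu_B$ are given to the algorithm. No assumption is made on the equilibrium weights of the cells or on the rates of transition between them. The fraction $\eta$ of each local equilibrium that may be misclassified can be far larger than these rates.

\section{The splicing algorithms}\label{sec:alg}

\subsection{A known partition}
Let $\cS$ be a partition of $\Omega$ into $k$ nonempty cells. The parameters are a length $n$ and a cutting probability $p$. The algorithm is first described sequentially.

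\begin{algorithm}\label{alg1}
Set $Z_0=x_0$, and create an empty list $(A^S_1,A^S_2,\ldots)$ for each $S\in\cS$. For $t=0,\ldots,n-1$, do the following.
\begin{itemize}
\item {\bf Cutting Step.} Draw an independent Bernoulli$(p)$ variable $\xi_t$. If $\xi_t=0$, set $Y_t=Z_t$. If $\xi_t=1$, append $Z_t$ to the list of the cell $S$ containing it. If it is the $j$th entry of that list, set $Y_t=A^S_{\lceil j/2\rceil}$.
\item {\bf Evolution Step.} Draw $Z_{t+1}$ from $P(Y_t,\cdot)$.
\end{itemize}
Output $\hat f=n^{-1}\sum_{t<n}f(Z_t)$.
\end{algorithm}

Call the part of the trajectory between the $j$th cut in $S$ and the next cut, in any cell, \emph{segment} $(S,j)$. It is a run of the chain from $A^S_{\lceil j/2\rceil}$, of independent geometric length with mean $1/p$. It can therefore be simulated long before it is needed. Let $n_S$ be the current length of the list of $S$. The parallel implementation proceeds in \emph{rounds} of two steps.
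\begin{itemize}
\item {\bf The Parallel Step.} Simulate and store every segment $(S,j)$ with $j\le 2n_S$ that has not been simulated yet. Segments are handed to processors as these become free. In the first round, only the initial segment from $x_0$ is simulated.
\item {\bf The Splicing Step.} Extend the trajectory and the lists using stored segments, until the length is $n$ or a segment is needed that is not stored.
\end{itemize}
Every segment has its own independent randomness and is used at most once, in an order determined by the past of the trajectory. So the output has the law described in Algorithm~\ref{alg1}, for every $N$.

\begin{theorem}\label{known}
Let $n\ge2$, let every $t_S$ be finite, and suppose that
\begin{equation}\label{pknown}
\frac1p\ge144\,\big\lceil\log_2(2\min\{n,\tmix\})\big\rceil\Big(\sum_{S\in\cS}\sqrt{t_S}\Big)^2 .
\end{equation}
Then for all $x_0$, $N$ and $f:\Omega\to[0,1]$, Algorithm~\ref{alg1} satisfies
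\begin{equation*}
\big(\E|\hat f-\mu(f)|^2\big)^{1/2}\le85\sqrt{\frac{\tmix}{n}},\qquad
\E[\textup{wall clock time}]\le\frac{2n}{N}+\frac{Ck\log^2n}{p}.
\end{equation*}
If $p$ is fixed and~\eqref{pknown} holds for all $n$, then $\hat f\to\mu(f)$ almost surely as $n\to\infty$.
\end{theorem}

If $t_S\le s$ for all $S$, accuracy $\epsilon$ is thus reached in expected time of order
\begin{equation*}
\frac{\tmix}{N\epsilon^2}+k^3s\log^3(2\tmix/\epsilon).
\end{equation*}
For fixed $k$, only the logarithm can be improved:

\begin{proposition}\label{lower}
Let $k\ge2$, $s\ge1$ and $L\ge ks$ be integers, and let $\epsilon\le1/20$. Suppose an algorithm has root mean square error at most $\epsilon$ for every $f:\Omega\to[0,1]$ and every chain with $\tmix\le L$, whenever it is given a partition into at most $k$ cells with $t_S\le s$. Then on some such chain its expected wall clock time is at least $c\big(L/(N\epsilon^2)+ks\big)$.
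\end{proposition}

\subsection{An unknown partition}
The algorithm now runs the kernel $Q$ for $n$ steps, and $T=n\tau$. Each cut point is classified by where short trajectories from it go. Set
\begin{equation*}
\delta=10^{-3}k^{-2},\qquad\gamma=\frac1{8k},\qquad J=k\lceil16+4\log_2k\rceil .
\end{equation*}
Let $\cU$ consist of all unions of cells of a single partition in $\Pi$. Let $\cA$ consist of the sets $S\cap U$, where $U\in\cU$ and $S$ is a cell of any partition in $\Pi$.

A \emph{probe} at $x$ is the empirical measure $q$ of $m$ independent samples from $Q(x,\cdot)$. It is \emph{accurate} if $|q(A)-Q(x,A)|\le\delta$ for all $A\in\cA$. By Sauer's lemma, $\cA$ has VC dimension at most $Cdk\log(2k)$; see~\cite{blumer}. For a countable class of VC dimension $D\ge1$, a sample of size $C\delta^{-2}(D+\log(1/\alpha))$ estimates all probabilities within $\delta$, except with probability $\alpha$~\cite{talagrand}. Hence one can fix
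\begin{equation}\label{mp}
m=\big\lceil C\delta^{-2}(dk\log(2k)+\log n)\big\rceil,\qquad
\frac1p=m+2304\,J^2k^3\lceil\log_2(2n)\rceil,
\end{equation}
so that a probe at any point is accurate with probability at least $1-n^{-2}$.

A \emph{model} is a partition $\cS\in\Pi$ together with functions $\beta_S:\cU\to[0,1]$, $S\in\cS$. The number $\beta_S(U)$ is a guess for the probability of $U$ in the local equilibrium of $S$. The \emph{misfit} of a probe $q$ to the model is
\begin{equation*}
\Delta(q)=\sup_{S\in\cS,\,U\in\cU}\big|q(S\cap U)-q(S)\beta_S(U)\big|.
\end{equation*}

\begin{algorithm}\label{alg2}
Start with any model, an empty list for each of its cells, no witnesses, and $Z_0=x_0$. For $t=0,\ldots,n-1$, draw an independent Bernoulli$(p)$ variable $\xi_t$. If $\xi_t=0$, set $Y_t=Z_t$. If $\xi_t=1$, draw a probe $q$ at $Z_t$ and do one of the following.
\begin{itemize}
\item {\bf Cutting Step,} if $\Delta(q)\le\gamma$. Let $S$ be the first cell of the model that maximizes $q(S)$. Append $Z_t$ to the list of $S$. If it is the $j$th entry, set $Y_t=A^S_{\lceil j/2\rceil}$.
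\item {\bf Learning Step,} if $\Delta(q)>\gamma$. Record $q$ as a witness. Choose a new model to which every witness has misfit at most $3\delta$. Start again with empty lists, and set $Y_t=Z_t$. If no such model exists, or if $q$ is the $J$th witness, stop and output $0$.
\end{itemize}
Then draw $Z_{t+1}$ from $Q(Y_t,\cdot)$. At the end, output $\hat f=n^{-1}\sum_{t<n}f(Z_t)$.
\end{algorithm}

To be definite, the Learning Step takes the first admissible partition in an enumeration of $\Pi$, with the smallest admissible values $\beta_S(U)$. The parallel implementation is as before, except that each segment is simulated together with a probe at its endpoint. A Learning Step ends the current round and discards the stored segments. The next round simulates the single segment that starts at $Y_t$.

The main result of this article is the following.

\begin{theorem}\label{main}
Let the chain be uniformly ergodic and satisfy Assumption~\ref{A}. Let $n\ge2$ and $T=n\tau$. Then for all $x_0$, $N$ and $f:\Omega\to[0,1]$, Algorithm~\ref{alg2} with the parameters~\eqref{mp} satisfies
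\begin{gather*}
\big(\E|\hat f-\mu(f)|^2\big)^{1/2}\le60\sqrt{\frac{\tmix+\tau}{T}},\\
\E[\textup{wall clock time}]\le\frac{8T}{N}+C\tau k^8(d+\log T)\log^2T .
\end{gather*}
\end{theorem}

Three remarks follow.
\begin{itemize}
\item {\bf The speedup.} It is at least $N/9$ as long as $T/N$ exceeds the second term. The resulting cost $\tmix/(N\epsilon^2)$ is optimal in the worst case, because the two state chains in the proof of Proposition~\ref{lower} satisfy Assumption~\ref{A}. The mixing time is not an input. As in serial simulation, it is needed only to decide how large $T$ should be.
\item {\bf What is learned.} The algorithm need not find $\cS^*$, and the partition it uses may have very large local mixing times. The proof shows only that points placed in a common list have overlapping futures.
\item {\bf The role of the witnesses.} The trajectory may discover new regions at any time, and its course depends on the current model. No fixed training distribution is available. The number of Learning Steps is therefore bounded for an arbitrary sequence of accurately probed points.
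\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{Example 1: The regime of ParRep}
Let $S_1,\ldots,S_k$ be disjoint sets with QSDs $\nu_1,\ldots,\nu_k$, each contained in its own cell of some partition in $\Pi$. Let $\sigma$ be the first time at which the chain has spent $T_{corr}$ consecutive steps in one $S_i$. This is the end of the decorrelation step of~\cite{aristoff}. Suppose that:
\begin{itemize}
\item[(i)] $\Prob_x(\sigma>\tau)\le\eta/3$ for all $x$;
\item[(ii)] for $x\in S_i$, the law of $X_{T_{corr}-1}$ given no exit from $S_i$ by that time is within $\eta/3$ of $\nu_i$;
\item[(iii)] from $\nu_i$, the chain leaves $S_i$ within $2\tau$ steps with probability at most $\eta/3$.
\end{itemize}
By (ii) and the Markov property at the start of the final sojourn, the law of $X_\sigma$, given $\sigma$ and the set reached, is within $\eta/3$ of the QSD. By (iii) and quasistationarity, $\|\nu_iP^j-\nu_i\|\le\eta/3$ for $j\le2\tau$. With (i), $P^t(x,\cdot)$ is within $\eta$ of a mixture of the $\nu_i$ whenever $\tau\le t<2\tau$. So Assumption~\ref{A} holds. The exact quasistationarity assumed in~\cite{aristoff} is replaced by a fixed tolerance, and the sets $S_i$ need not be known.

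\subsection{Example 2: Cells that are not metastable}
Suppose some $\cS\in\Pi$ has cells of positive measure with $\sum_St_S\le\eta\tau/2$. Then Assumption~\ref{A} holds with $\nu_S=\mu_S$.

To see this, fix a set $A$ and a cell $S$, and put $\phi=1_S(1_A-\mu_S(A))$, $s=t_S$ and $K=s^{-1}\sum_{j=1}^sP_S^j$. On $S$, define
\begin{equation*}
w=\sum_{i\ge0}K^i\phi,\qquad u=\frac1s\sum_{j=1}^s\sum_{i<j}P_S^iw .
\end{equation*}
Then $\osc w\le2$, $\osc u\le2s$, and $u-P_Su=w-Kw=\phi$. Extend $u$ to $\Omega$ by taking its expected value at the first visit to $S$. Then $u-Pu=\phi$ everywhere, so $|Q\phi|=|P^\tau u-P^{2\tau}u|/\tau\le2t_S/\tau$. Summing over the cells gives $|Q(x,A)-\sum_SQ(x,S)\mu_S(A)|\le\eta$.

\subsection{Example 3: A spin system with a hidden pattern}
Let $M$ be odd and large. Consider Glauber dynamics on $\{-1,1\}^M$ for the measure proportional to $\exp(\beta\langle w,x\rangle^2/2M)$, where $\beta>1$ is fixed and $w\in\{-1,1\}^M$ is unknown. After a change of signs this is the Curie--Weiss model, whose mixing time is $e^{\Theta(M)}$. Let $\Pi$ consist of the partitions by the sign of $\langle w',x\rangle$, $w'\in\{-1,1\}^M$. Then $k=2$ and $d\le M$. Write $\mu_\pm$ for $\mu$ conditioned on the sign of $\langle w,x\rangle$, and let $\epsilon=\eta/8$.

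The chain obtained by identifying $x$ with $-x$ has mixing time $O(M\log M)$~\cite[Theorem~3]{llp}. Choose $s=O(M\log M)$ so that it is within $\epsilon$ of equilibrium at time $s$. Let $B$ be the symmetric set of points from which the sign changes within $s$ steps with probability greater than $\epsilon$. Since $\mu(|\langle w,x\rangle|=1)$ is exponentially small, $\mu(B)\le\epsilon$. Thus $P^s(x,B)\le2\epsilon$ for all $x$. For $y\notin B$, the law $P^s(y,\cdot)$ is within $2\epsilon$ of $\mu_+$ or $\mu_-$. So with $\tau=2s$, every $Q(x,\cdot)$ is within $\eta/2$ of a mixture of $\mu_\pm$.

For $T=e^{O(M)}$, the time in Theorem~\ref{main} is therefore $8T/N+O(M^4\log M)$. The theorem also applies to any uniformly ergodic kernel whose rows are within $\eta/(4\tau)$ of those of $P$. Such a perturbation can destroy reversibility and change the weights of the two phases completely.

\section{Conclusion}\label{sec:conclude}

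For uniformly ergodic chains satisfying Assumption~\ref{A}, a parallel speedup linear in $N$ does not require knowing the metastable sets. It is enough to know a family of moderate VC dimension in which they can be approximated. Measured in steps of the chain, the price of this ignorance is an additive term that does not grow with the barriers, apart from logarithms.

Several questions remain. Computing misfits and choosing models are optimization problems over $\Pi$, and no efficient method for them is claimed. The powers of $k$ and the constants are unlikely to be sharp, and the algorithms have not been tested numerically. Finally, only equilibrium averages are treated. Nothing is asserted about the law of the spliced trajectory as a path.

\appendix
\section{Proofs}

\subsection{The Poisson equation}
Fix an integer $L\ge1$ with $\rho(P^L)\le1/2$. For bounded $g$, define the occupation norm
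\begin{equation*}
\|g\|_*=\sup_x\E_x\sum_{t<L}|g(X_t)| .
\end{equation*}
Then
\begin{equation*}
\|g\|_\infty\le\|g\|_*\le L\|g\|_\infty,\qquad L\mu(|g|)\le\|g\|_*,\qquad\|Pg\|_*\le\|g\|_* .
\end{equation*}
Call $g$ \emph{normalized} if $\mu(g)=0$ and $\|g\|_*\le1$. For such $g$, set
\begin{equation*}
h=\sum_{t\ge0}P^tg,\qquad v=Ph=h-g .
\end{equation*}
The function $G=\sum_{t<L}P^tg$ has $\osc G\le2$, and $h=\sum_{j\ge0}P^{jL}G$. Hence $h$ and $v$ have oscillation at most $4$. They have mean zero, so they are also bounded by $4$. Put
\begin{equation*}
\ell_S=t_S\lceil\log_2(2L)\rceil .
\end{equation*}
The first lemma says that $v$ is nearly constant on $S$. Its deviation from a constant may be of order one at some points, and the trivial bound on the occupation norm is $4L$. The lemma replaces $L$ by a local quantity.

\begin{lemma}\label{flat}
Let $g$ be normalized and $t_S<\infty$. There is a constant $c_S$ such that $\phi_S=1_S(v-c_S)$ satisfies
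\begin{equation*}
\mu(\phi_S)=0,\qquad\|\phi_S\|_\infty\le4,\qquad\|\phi_S\|_*\le12\,\ell_S .
\end{equation*}
\end{lemma}

\begin{proof}
Suppose first that $\mu(S)>0$. Take $c_S=\mu_S(v)$, so the first two claims hold, and write $\ell=\ell_S$. Let $K$ be the averaged kernel in Definition~\ref{local}, raised to the power $\lceil\log_2(2L)\rceil$. It is a convex combination of $P_S,\ldots,P_S^\ell$, it preserves $\mu_S$, and $\rho(K)\le1/(2L)$. Therefore $|Kv-c_S|\le2/L$ on $S$.

Let $R_j$ be the time of the $j$th return to $S$. Since $v-Pv=Pg$, optional stopping at $R_j\wedge L$ gives, for $x\in S$ and $j\le\ell$,
\begin{equation*}
|v(x)-P_S^jv(x)|\le\E_x\sum_{t<R_j\wedge L}|Pg(X_t)|+4\,\Prob_x(R_j>L)
\le\E_x\sum_{t<R_\ell\wedge L}w(X_t),
\end{equation*}
where $w=|Pg|+4/L$. Note that $\|w\|_*\le5$. Averaging over $j$,
\begin{equation}\label{pointwise}
|\phi_S(x)|\le\frac2L+1_S(x)\,\E_x\sum_{t<R_\ell\wedge L}w(X_t),\qquad x\in\Omega.
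\end{equation}
Now evaluate~\eqref{pointwise} at $X_s$, sum over $s<L$, and use the Markov property. A term $w(X_u)$ arises from $s\le u$ only if $u<2L$, $X_s\in S$, and there are fewer than $\ell$ visits to $S$ in $(s,u]$. For each $u$ there are at most $\ell$ such $s$. So from any starting point,
\begin{equation*}
\E\sum_{s<L}|\phi_S(X_s)|\le2+\ell\,\E\sum_{u<2L}w(X_u)\le2+10\ell\le12\ell .
\end{equation*}

Now suppose $\mu(S)=0$, so that $\mu(\phi_S)=0$ for any $c_S$. Fix $z\in S$, and let $P_\epsilon$ follow $P$ with probability $1-\epsilon$ and jump to $z$ otherwise. Then $\rho(P_\epsilon^L)\le1/2$, the equilibrium measure $\mu_\epsilon$ charges $S$, and the overlap of $S$ is at least $\omega_S$. By~\eqref{overlap}, the local mixing time of $S$ under $P_\epsilon$ is at most $t_S$. Apply the first case to $P_\epsilon$ and a normalized multiple of $g_\epsilon=g-\mu_\epsilon(g)$.

For every $j$, $\|\mu_\epsilon-\mu\|\le jL\epsilon+2^{-j}$, so $g_\epsilon\to g$ uniformly as $\epsilon\to0$. Also $P_\epsilon^tg_\epsilon\to P^tg$ uniformly for each $t$, with the summable bound $2^{-\lfloor t/L\rfloor}\osc g$. Thus the corresponding functions $v_\epsilon$ converge uniformly to $v$. The occupation norms converge uniformly on bounded sets of functions. The constants $c_S$ remain bounded, and passing to a convergent subsequence finishes the proof.
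\end{proof}

\subsection{The effect of the cuts}
Consider any adapted process $(Z_t,Y_t)$ such that, given the past through time $t$, $Z_{t+1}$ has law $P(Y_t,\cdot)$. Write $F_t(g)=\sum_{s<t}g(Z_s)$. For normalized $g$, define
\begin{equation*}
D_t=\sum_{s<t}\big(v(Y_s)-v(Z_s)\big),\qquad V=\sum_{s<n}|v(Y_s)-v(Z_s)| .
\end{equation*}
Only cuts contribute to these sums. Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\begin{lemma}\label{decomp}
There is a martingale $(M_t)$ with $M_0=0$ such that
\begin{equation*}
F_t(g)=h(Z_0)-h(Z_t)+M_t+D_t,\qquad
\E M_n^2\le16+8\,\E F_n(|g|)+8\,\E V .
\end{equation*}
\end{lemma}

\begin{proof}
Take $M_t=\sum_{s<t}(h(Z_{s+1})-v(Y_s))$. The identity follows from $g=h-v$. Moreover,
\begin{align*}
\E M_n^2&=\E\sum_{s<n}\big(h^2(Z_{s+1})-v^2(Y_s)\big)\\
&=\E\big[h^2(Z_n)-h^2(Z_0)\big]+\E F_n(h^2-v^2)+\E\sum_{s<n}\big(v^2(Z_s)-v^2(Y_s)\big).
\end{align*}
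Now use $|h|,|v|\le4$, which gives in particular $|h^2-v^2|\le8|g|$.
\end{proof}

The next proposition is the core of the analysis. The sum $D_t$ turns out to be made of ergodic sums of the functions $\phi_S$ along the same trajectory. By Lemma~\ref{flat} these come with a small factor, so a bound that is uniform over all normalized $g$ can be closed.

\begin{proposition}\label{core}
Run Algorithm~\ref{alg1} from any point. Set $r=1+n/L$ and $\theta=\sum_S\sqrt{p\ell_S}$, and assume $\theta\le1/12$. Then for every normalized $g$,
\begin{equation*}
\Big\|\max_{t\le n}|F_t(g)|\Big\|_2\le60\sqrt r,\qquad
\Big\|\max_{t\le n}|D_t|\Big\|_2\le350\,\theta\sqrt r,\qquad
\E V\le576\,\theta^2r .
\end{equation*}
\end{proposition}

\begin{proof}
Define
\begin{equation*}
a=\sup_{\|\psi\|_*\le1}\E F_n(|\psi|),\qquad
b=\sup_{g\text{ normalized}}\Big\|\max_{t\le n}|F_t(g)|\Big\|_2 .
\end{equation*}
Both are at most $n$. Note that $\sum_Sp\ell_S\le\theta^2$.

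\emph{Step 1: the bound on $a$.} Let $g$ be normalized. At the $j$th cut in $S$, both $Y_t$ and $Z_t$ lie in $S$, so
\begin{equation}\label{cut}
v(Y_t)-v(Z_t)=\phi_S(A^S_{\lceil j/2\rceil})-\phi_S(A^S_j).
\end{equation}
Each list entry occurs in at most three of the terms on the right. Since $\xi_t$ is independent of $Z_t$, Lemma~\ref{flat} gives
\begin{equation}\label{V}
\E V\le3\sum_S\E\sum_{t<n}\xi_t|\phi_S(Z_t)|=3p\sum_S\E F_n(|\phi_S|)\le36\,\theta^2a .
\end{equation}
If $\psi\ge0$ and $\|\psi\|_*\le1$, then $\mu(\psi)\le1/L$ and $g=(\psi-\mu(\psi))/2$ is normalized. Taking expectations in Lemma~\ref{decomp},
\begin{equation*}
\E F_n(\psi)=n\mu(\psi)+2\,\E F_n(g)\le\frac nL+8+72\,\theta^2a\le\frac nL+8+\frac a2 .
\end{equation*}
Hence $a\le16r$. With~\eqref{V}, this proves the bound on $\E V$.

\emph{Step 2: the sum $D_t$.} Let $\Phi_S(i)=\sum_{j\le i}\phi_S(A^S_j)$, and let $n_S$ be the number of cuts in $S$ before time $t$. Summing~\eqref{cut},
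\begin{equation*}
D_t=\sum_S\Big(\Phi_S(\lceil n_S/2\rceil)+\Phi_S(\lfloor n_S/2\rfloor)-\Phi_S(n_S)\Big).
\end{equation*}
Each value of $\Phi_S$ appearing here is, for some random $u\le t$, of the form
\begin{equation*}
\sum_{s<u}\xi_s\phi_S(Z_s)=pF_u(\phi_S)+W^S_u,\qquad W^S_u=\sum_{s<u}(\xi_s-p)\phi_S(Z_s).
\end{equation*}
The function $\phi_S/(12\ell_S)$ is normalized. The process $W^S$ is a martingale, with
\begin{equation*}
\E(W^S_n)^2\le p\,\E F_n(\phi_S^2)\le48\,p\ell_Sa .
\end{equation*}
By Doob's inequality and Step 1,
\begin{equation}\label{D}
\Big\|\max_{t\le n}|D_t|\Big\|_2\le3\sum_S\Big(12\,p\ell_Sb+2\sqrt{48\,p\ell_Sa}\Big)
\le36\,\theta^2b+168\,\theta\sqrt r .
\end{equation}

\emph{Step 3: the bound on $b$.} By Lemma~\ref{decomp} and~\eqref{V}, $\E M_n^2\le16+10a\le176r$. So Lemma~\ref{decomp}, Doob's inequality and~\eqref{D} give
\begin{equation*}
b\le4+2\sqrt{176r}+\frac b4+14\sqrt r .
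\end{equation*}
Thus $b\le60\sqrt r$. Substituting this in~\eqref{D} proves the remaining bound.
\end{proof}

\subsection{Proof of the result for a known partition}\label{sec:knownproof}

\begin{proof}[Proof of Theorem~\ref{known}]
The error bound is trivial if $n\le\tmix$. Otherwise take $L=\tmix$, so that $r\le2n/L$, and $\theta\le1/12$ by~\eqref{pknown}. The function $g=(f-\mu(f))/L$ is normalized, and Proposition~\ref{core} gives
\begin{equation*}
\|\hat f-\mu(f)\|_2=\frac Ln\|F_n(g)\|_2\le60\sqrt{2L/n}\le85\sqrt{L/n}.
\end{equation*}
For fixed $p$, the mean square errors are summable along $n=j^2$. Almost sure convergence follows along this subsequence, and then for all $n$ because $f$ is bounded.

Consider next the wall clock time. A Splicing Step that does not finish the simulation stops at a segment $(S,j)$ with $j>2n_S$, where $n_S$ is the list length at the start of the round. By then the list has length $j$. So $\prod_S(n_S+1)$ has at least doubled, and there are at most $1+k\log_2(n+1)$ rounds.

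At most $1+2\sum_{t<n}\xi_t$ segments are simulated, since each list entry starts at most two. In order of launch, their lengths are bounded by independent geometric variables of mean $1/p$, and each is launched before its length is seen. By Wald's identity their expected total length is at most $2n+1/p$. There are at most $2n+1$ of them, so the expected maximum length is at most $Cp^{-1}\log n$.

In a Parallel Step no processor is idle until the last segment has been launched. Its duration is thus at most its total work divided by $N$, plus the maximum length~\cite{graham}. Summing over the rounds proves the theorem.
\end{proof}

\subsection{The Learning Step}
Assumption~\ref{A} is in force here and in the next subsection. Replace each $\nu_B$ by $\nu_B(\cdot\,|\,B)$. Then $Q(x,\cdot)$ is within $2\eta$ of a mixture of the new measures. Changing the weights of this mixture to $Q(x,B)$ costs at most another $2\eta$. So it may be assumed that $\nu_B(B)=1$ and
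\begin{equation}\label{mixture}
\Big\|Q(x,\cdot)-\sum_{B\in\cS^*}Q(x,B)\,\nu_B\Big\|\le\delta\qquad\text{for all }x .
\end{equation}

\begin{lemma}\label{witness}
If all probes are accurate, Algorithm~\ref{alg2} always finds an admissible model, and it records fewer than $J$ witnesses.
\end{lemma}

\begin{proof}
By~\eqref{mixture}, every accurate probe has misfit at most $3\delta$ to the model with partition $\cS^*$ and $\beta_B(U)=\nu_B(U)$. This proves the first claim.

Suppose there are $J$ witnesses $q_1,\ldots,q_J$, drawn at points $x_1,\ldots,x_J$. In the model that was in force when $q_j$ was drawn, choose $S$ and $U$ such that $g_j=1_{S\cap U}-\beta_S(U)1_S$ has $|q_j(g_j)|>\gamma$. By the choice of that model, $|q_i(g_j)|\le3\delta$ for $i<j$. Define vectors in ${\mathbb R}^k$, padded with zeros if necessary, by
\begin{equation*}
a_i=(Q(x_i,B))_{B\in\cS^*},\qquad b_j=(\nu_B(g_j))_{B\in\cS^*}.
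\end{equation*}
Then $|a_i|^2\le1$ and $|b_j|^2\le k$. Accuracy gives $|q_i(g_j)-Qg_j(x_i)|\le2\delta$. Since $\osc g_j\le1$, \eqref{mixture} gives $|Qg_j(x_i)-a_i\cdot b_j|\le\delta$. Therefore
\begin{equation*}
|a_i\cdot b_j|\le6\delta\quad(i<j),\qquad|a_j\cdot b_j|\ge\gamma-3\delta\ge\gamma/2 .
\end{equation*}
Let $\lambda=\gamma^2/(8k)=1/(512k^3)$ and $G_j=\lambda I+\sum_{i\le j}a_ia_i^T$. As $J\le16k^2$,
\begin{equation*}
b_j^TG_{j-1}b_j\le\lambda k+36J\delta^2\le\gamma^2/4 .
\end{equation*}
By the Cauchy--Schwarz inequality, $a_j^TG_{j-1}^{-1}a_j\ge1$. Hence
\begin{equation*}
\det G_j=(1+a_j^TG_{j-1}^{-1}a_j)\det G_{j-1}\ge2\det G_{j-1}.
\end{equation*}
Bounding the determinant by the trace gives $2^J\lambda^k\le\det G_J\le(\lambda+J/k)^k$. It follows that $2^{J/k}\le1+8192k^4$. But $2^{J/k}\ge65536k^4$ by the definition of $J$.
\end{proof}

\begin{lemma}\label{samelist}
The bound $\|Q(x,\cdot)-Q(y,\cdot)\|\le1-1/(2k)$ holds in each of the following cases.
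\begin{itemize}
\item[(i)] There are accurate probes $q$ at $x$ and $q'$ at $y$, both with misfit at most $\gamma$ to the same model, and a cell $S$ of that model with $q(S),q'(S)\ge1/k$.
\item[(ii)] There is a cell $B\in\cS^*$ with $Q(x,B),Q(y,B)\ge1/k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\kappa=\sum_{B\in\cS^*}\min\{Q(x,B),Q(y,B)\}$. By~\eqref{mixture}, the distance in question is at most $1-\kappa+2\delta$. In case (ii), $\kappa\ge1/k$. In case (i), let $U\in\cU$ be the union of the cells $B\in\cS^*$ with $Q(x,B)\le Q(y,B)$. Then
\begin{align*}
\kappa=Q(x,U)+Q(y,U^c)&\ge q(S\cap U)+q'(S\cap U^c)-2\delta\\
&\ge q(S)\beta_S(U)+q'(S)(1-\beta_S(U))-2\gamma-2\delta\\
&\ge\frac1k-2\gamma-2\delta .
\end{align*}
Since $2\gamma+4\delta\le1/(2k)$, the claim follows in both cases.
\end{proof}

\subsection{Proof of the main result}
Between two Learning Steps, Algorithm~\ref{alg2} will be identified with Algorithm~\ref{alg1} for an extended chain, whose second component is a random label.

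\begin{proof}[Proof of Theorem~\ref{main}]
Let $L=\lceil\tmix/\tau\rceil$. The kernel $Q$ preserves $\mu$, and $\rho(Q^L)\le1/2$. All the notation above now refers to $Q$ in place of $P$. Since $L/n\le(\tmix+\tau)/T$, it is enough to bound the error by $60\sqrt{L/n}$. This is trivial unless $L<n$, which is assumed in Steps 1--3.

\emph{Step 1: accurate probes.} Consider the \emph{ideal} algorithm, in which each probe is drawn from its law conditioned on being accurate. The trajectory uses at most $n$ probes. So the ideal and actual algorithms can be coupled to agree with probability at least $1-1/n$, and their outputs then differ by at most $n^{-1/2}$ in $L^2$. By Lemma~\ref{witness}, the ideal algorithm does not stop early. Its Learning Steps divide time into at most $J$ \emph{epochs}, each new one beginning at the time following a Learning Step.

\emph{Step 2: one epoch.} Condition on the past at the start of an epoch. This fixes the model and the starting point. Number the cells of the model, and those of $\cS^*$, from $1$ to at most $k$. Give a point $x$ a random label in $\{1,\ldots,2k\}$ by drawing an ideal probe $q$ at $x$:
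\begin{itemize}
\item if $\Delta(q)\le\gamma$, the label is the index of the cell chosen in the Cutting Step;
\item otherwise it is $k+i$, where $i$ is the index of the first cell $B\in\cS^*$ maximizing $Q(x,B)$.
\end{itemize}
Labels of the second kind are used only in the analysis. Let $\Lambda(x,\cdot)$ be the law of the label. On $\Omega'=\{(x,i):\Lambda(x,i)>0\}$, define
\begin{equation*}
Q'\big((x,i),dy\times\{j\}\big)=Q(x,dy)\,\Lambda(y,j).
\end{equation*}
For $t\ge1$, the $t$-step law of this chain is $Q^t(x,dy)\Lambda(y,j)$. Hence $\rho(Q'^L)\le1/2$. A function of $x$ alone has the same mean, the same occupation norm, and the same $h$ and $v$ under $Q'$ as under $Q$.

Partition $\Omega'$ by the label, discarding empty cells. There are at most $2k$ cells. By Lemma~\ref{samelist}, each has overlap at least $1/(2k)$, so its local mixing time is at most $4k$ by~\eqref{overlap}. For this partition, \eqref{mp} gives
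\begin{equation*}
\theta^2\le16k^3p\,\lceil\log_2(2n)\rceil\le\frac1{144J^2}.
\end{equation*}

Run Algorithm~\ref{alg1} for $n$ steps of $Q'$, from the starting point of the epoch with a label drawn from $\Lambda$. Labels at times without a cut have no effect, and a label at a cut is distributed as the result of an ideal probe. So this run can be coupled with the epoch so that their first components agree until the first cut with a label above $k$. At that cut the epoch ends with $Y_t=Z_t$, which adds nothing to $D_n$ or $V$.

It follows that the contribution of the epoch to $D_n$ is bounded in absolute value by $\max_{t\le n}|D_t|$ for the extended run. Its contribution to $V$ is at most the value of $V$ for that run. Proposition~\ref{core} bounds both, uniformly in the conditioning.

\emph{Step 3: all epochs.} Let $g=(f-\mu(f))/L$ and $r=1+n/L\le2n/L$. Summing over at most $J$ epochs, with $\theta\le1/(12J)$,
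\begin{equation*}
\|D_n\|_2\le\frac{350}{12}\sqrt r,\qquad\E V\le4r .
\end{equation*}
Apply Lemma~\ref{decomp} to the whole ideal trajectory. Since $F_n(|g|)\le n/L\le r$, it gives $\E M_n^2\le56r$. Therefore
\begin{equation*}
\|F_n(g)\|_2\le4+\sqrt{56r}+\frac{350}{12}\sqrt r\le41\sqrt r .
\end{equation*}
With Step 1, the actual output satisfies
\begin{equation*}
\|\hat f-\mu(f)\|_2\le41\sqrt{2L/n}+n^{-1/2}\le60\sqrt{L/n}.
\end{equation*}

\emph{Step 4: the wall clock time.} This step concerns the actual algorithm, which has at most $J$ epochs because of its stopping rule. The argument of Section~\ref{sec:knownproof} applies within each epoch. There are at most $J(1+k\log_2(n+1))$ rounds in all, and at most $\min\{J,n+1\}+2\sum_{t<n}\xi_t$ segments. A segment with its probe takes a geometric number of steps of $Q$, plus $m\le1/p$ more. So the expected total work is at most $4n+2J/p$ steps of $Q$, and the expected longest job is at most $Cp^{-1}\log n$ such steps. Each costs less than $2\tau$, which gives
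\begin{equation*}
\E[\text{wall clock time}]\le\frac{8T}{N}+\frac{C\tau Jk\log^2n}{p}.
\end{equation*}
Finally, $J\le Ck\log(2k)$ and $1/p\le Ck^5\log^2(2k)(d+\log n)$. Hence $Jk/p\le Ck^8(d+\log n)$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Proposition~\ref{lower}]
It suffices to prove the bound for each of the two terms separately.

Consider the two chains on $\{0,1\}$ with
\begin{equation*}
P(0,1)=\frac{1\pm8\epsilon}{2L},\qquad P(1,0)=\frac{1\mp8\epsilon}{2L}.
\end{equation*}
Use singleton cells and $f=1_{\{1\}}$. Then $\tmix\le L$, $t_S=1$ and $\mu(f)=1/2\pm4\epsilon$. By Chebyshev's inequality, comparing the output with $1/2$ identifies the chain with probability at least $15/16$. So the relative entropy between the two laws of the whole computation is at least a positive constant. One simulated step, from either state, contributes at most $C\epsilon^2/L$. By the chain rule, the expected number of steps is at least $cL/\epsilon^2$. At most $N$ steps are made per unit of time.

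For the second term, let $u=(k-1)s$, $\Omega=\{1,\ldots,u\}\cup\{y,z\}$, $x_0=1$ and $f=1_{\{y\}}$. The first chain moves deterministically along $1\to2\to\cdots\to u\to y$. From $y$ or $z$ it moves to $1$ with probability $1/(8u)$, and to $y$ otherwise. The second chain is the same with $y$ and $z$ exchanged. The values of $\mu(f)$ are $8/9$ and $0$.

From any point, the first chain is at $y$ at time $u$ with probability at least $7/8$. So $\tmix\le u\le L$ for both chains. Take as cells $\{y,z\}$ and $k-1$ blocks of $s$ consecutive integers. The first cell has local mixing time $1$. The trace on each block is a cyclic shift, so $t_S\le s$.

The two chains cannot be distinguished before wall clock time $u$. If the algorithm stopped before then with probability at least $1/2$, its mean square error on one of them would be at least $\frac12(4/9)^2>\epsilon^2$. So its expected time is at least $u/2\ge ks/4$.
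\end{proof}

\end{document}
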